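# Rough Principal Components under Unknown Links: Minimax Estimation from Four Observations per Curve

Claude

*Autonomous unpublished manuscript*

*Abstract:* Nonlinear functional principal component analysis represents a curve as an unknown link applied to a low-rank latent process. Its existing theory needs a diverging number of observations per curve. We show that four noisy observations at uniformly random locations suffice, for any fixed and known rank $K\ge2$, when the components are rough. Roughness means that no nonzero linear combination of the components is anywhere smoother than their noninteger Hölder exponent $r$. It holds on an open dense subset of the Hölder space. The links must be sufficiently smooth and satisfy a nondegeneracy condition, but they may be nonmonotone and may differ between subjects. The mean function and the score and error distributions are unknown. The span of the components, with constants adjoined, is estimated at the minimax rate $n^{-r/(2r+1)}$ of the linear model. With subject-specific links, three observations do not even identify this span. For a common entire link and separated score variances, we attain the same rate for each component. If also $r>1$, we estimate the linear regression of an image on the latent scores at rate $n^{-1/2+\varepsilon}$ for every $\varepsilon>0$.

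*Key words and phrases:* Functional principal component, Identifiability, Minimax rate, Roughness, Sparse functional data, Unknown link.

## 1. Introduction

Imaging genetic studies relate brain images to long sequences of discrete markers, whose dependence is poorly described by linear models. Zhong, Song and Zhu (2023), hereafter ZSZ, proposed a nonlinear multivariate functional principal component analysis (NMFPCA) for such data and regressed images on the resulting scores. For one functional variable, we study the following extension of their model:

$$X_{ij}=\mu(T_{ij})+f_i\{\xi_i^T\phi(T_{ij})\}+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m. \tag{1.1}$$

Here $\phi=(\phi_1,\dots,\phi_K)^T$ contains the functional principal components (FPCs), $\xi_i$ is a latent score vector, and $f_i$ is an unknown link. ZSZ take the same link for all subjects.

For FPCs of smoothness $r$, the bound of ZSZ on the latent covariance contains a term of order at least $m^{-r/(2r+1)}$. They ask whether their rates are optimal. With a linear link, pooling subjects gives the optimal rate $n^{-r/(2r+1)}$ even when $m$ is bounded (Hall, Müller and Wang, 2006; Yan and Yao, 2026). The bound of ZSZ reaches this rate only when $m$ is at least of order $n$. The basic question is therefore whether an unknown link makes dense sampling necessary.

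Two difficulties arise when $m$ is bounded. First, individual scores cannot be estimated consistently, and a subject may have fewer observations than scores. Second, the errors lie outside the link, so no transformation of the data removes it. For binary data, only the first $m$ moment functions of the noise-free curve are observable. With finitely many fixed binary items and an unknown score distribution, Cui and Xu (2026) show that identification fails at almost every parameter even for a known link.

Existing approaches impose more structure. Hall, Müller and Yao (2008) use a known link and a latent Gaussian process, and Dey et al. (2023) use a Gaussian copula. Cao, Liang and Valiant (2023) recover linear factors from two entries per row. Shirota (2026) determines the number of binary trials needed to estimate the covariance of a *known* power of a latent curve. Unknown links are treated by Ganti, Balzano and Willett (2015) and Lyu and Fu (2022), who assume monotonicity or invertibility. To our knowledge, no consistent estimator was available for (1.1) with bounded $m$ when both the link and the score distribution are unknown.

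We make three contributions, all for rough FPCs and under the smoothness and nondegeneracy conditions of Section 2. First, four observations per curve give the minimax rate of the linear model for $\operatorname{span}\{1,\phi_1,\dots,\phi_K\}$, even when each subject has its own link. Second, four cannot be replaced by three in that model. Third, for a common entire link we recover the individual FPCs at the minimax rate. When $r>1$, we also recover the score variances and linear coefficient images at a nearly parametric rate.

The proofs use three ideas.

- A rough curve lies close to no smooth hypersurface. The values of a smooth function along the curve therefore determine its derivatives in *all* directions.
- The field $u(a)=f(\xi^Ta)$ satisfies $\partial_{ij}u\,\partial_ku=\partial_{ik}u\,\partial_ju$ for every $f$ and $\xi$. This identity is quadratic, so fourth moments can certify that it holds almost surely. It survives only affine changes of the coordinate $a$.
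- A rough curve is large in the sense of complex potential theory. For entire links this transports information to $a=0$, where the model is linear to first order.

These ideas have antecedents. For $r<1$, our roughness condition is essentially the Hölder roughness used by Hairer and Pillai (2013) to control derivatives along rough paths. It is also a local, vector-valued form of the self-similarity conditions of Picard and Tribouley (2000) and Giné and Nickl (2010), and our genericity proof follows the wavelet argument of the latter. The quadratic identity is a pathwise relative of the equation of John (1938). Diederich and Fornæss (1982) constructed smooth curves that are not pluripolar. Reducing a doubling index across scales, as we do in Lemma 3, is familiar from Logunov and Malinnikova (2018).

Section 2 states the model and conditions. Section 3 defines the estimator, Section 4 gives the results, and Section 5 discusses their limits. All proofs are in the Supplementary Material.

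## 2. Model Setup

### 2.1 Subject-Specific Links

Fix $K\ge2$ and a noninteger $r>0$, and put $\alpha=\min(r,1)$. The norm $\|\cdot\|_{C^r}$ is the maximum of the supremum norms of the derivatives up to order $\lfloor r\rfloor$ and the Hölder seminorm of the last one. Let $\mathcal P$ be the polynomials of degree at most $\lfloor r\rfloor$. For an interval $J$, put
$$\operatorname{dist}_J(g)=\inf_{\pi\in\mathcal P}\sup_J|g-\pi|.$$
A *box* is a product of intervals.

Subjects are independent and identically distributed (i.i.d.). The link $f_i$ is random and may depend on $\xi_i$. Given $(\xi_i,f_i)$, the pairs $(T_{ij},X_{ij})$ are i.i.d., $T_{ij}$ is uniform on $[0,1]$, and $E(e_{ij}\mid T_{ij},\xi_i,f_i)=0$. Binary, genotype and count responses are thus allowed.

Write $u(a)=f(\xi^Ta)$ for a generic subject. Fix constants $B,B_1\ge1$, $\tau\ge0$ and an integer $\beta\ge2$, and let $\mathcal A=\{a\in\mathbb R^K:|a|\le B+1\}$. The class $\Theta$ consists of the models $\theta$ satisfying the following conditions.

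**(C1)** (Smooth links) $|\mu|\le B_1$, $E(e^2\mid T,\xi,f)\le B_1$, $f\in C^\beta(\mathbb R)$, and $E\|u\|^8_{C^\beta(\mathcal A)}\le B_1$.

**(C2)** (Rough FPCs) $\|\phi\|_{C^r}\le B$, and $\operatorname{dist}_J(v^T\phi)\ge B^{-1}|J|^{r+\tau}$ for all intervals $J\subset[0,1]$ and all unit vectors $v$.

**(C3)** (Nondegeneracy) For each $t$, put $p=\nabla u\{\phi(t)\}$ and $S=\nabla^2u\{\phi(t)\}$. There is a linear space $\mathcal S_t$ of symmetric matrices that contains $S$ almost surely and satisfies
$$E\{p^TQp+\operatorname{tr}(NS)+v^Tp+c\}^2\ge B_1^{-1}(|Q|^2+|N|^2+|v|^2+c^2)$$
for all symmetric $Q$, all $N\in\mathcal S_t$, $v\in\mathbb R^K$ and $c\in\mathbb R$.

Condition (C2) permits many derivatives when $r$ is large. The next two propositions describe the scope of (C2) and (C3).

**Proposition 1.** (a) The functions satisfying (C2) with $\tau=0$ and some $B$ form an open dense subset of $C^r([0,1],\mathbb R^K)$. (b) There is a bounded random element $\upsilon$ of this space such that, for every $\phi\in C^r$ and $\tau>0$, almost surely $\phi+\upsilon$ satisfies (C2) for some $B$.

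**Proposition 2.** Assume (C1). Let $f$ be nonrandom and real analytic on $\mathbb R$ with $f'(0)\ne0$, let $\xi$ have a Lebesgue density, and let $\phi$ be continuous. If $f$ is affine, or if $\phi(t)\ne0$ for all $t$, then (C3) holds for some $B_1$.

Replacing $\phi$ by $A\phi+b$, with $A$ invertible, can be absorbed into $(\xi_i,f_i)$. The natural target is therefore the orthogonal projection $\mathbf P_\phi$ of $L^2[0,1]$ onto $\operatorname{span}\{1,\phi_1,\dots,\phi_K\}$.

### 2.2 Common Link and Imaging Response

Suppose that each subject also provides an image $Y\in L^2(\mathcal D)$. For a fixed function $B_2(\cdot)$, let $\Theta_0$ consist of the models satisfying (C1)–(C3) with $\tau=0$, together with the following conditions.

**(C4)** The link is nonrandom and entire, with $f'(0)=1$. For every $R>0$,
$$E\sup_{a\in\mathbb C^K,\,|a|\le R}|u(a)|^8\le B_2(R),\qquad \operatorname{var}u(a)\ge \frac{|a|^2}{B_2(R)}\quad(a\in\mathbb R^K,\ |a|\le R).$$

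**(C5)** $\int\phi\phi^T=I$ and $\operatorname{cov}(\xi)=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, where $\lambda_k-\lambda_{k+1}\ge B_1^{-1}$ and $\lambda_{K+1}=0$.

**(C6)** $E\|Y\|^4\le B_1$, and $Y$ is independent of the pairs $(T_j,X_j)$ given $\xi$.

The normalization $f'(0)=1$ fixes the scale of $\xi$. For a suitable $B_2$, (C4) holds for every such entire link when the scores are bounded and have a density. It also holds for polynomial and trigonometric links with nondegenerate Gaussian scores.

The coefficient images of the best linear predictor of $Y$ from $\xi$ are $\gamma_k=\operatorname{cov}(\xi_k,Y)/\lambda_k$. If $Y$ follows a single-index model in elliptical scores at each location, then $(\gamma_1,\dots,\gamma_K)$ is proportional to the local index (Li and Duan, 1989). When working in $\Theta$, we set $Y=0$.

## 3. Estimation Procedure

Put $\bar u=u-Eu$. For $k=2,3,4$, boxes $\mathcal J\subset[0,1]^k$ and intervals $J$, define
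$$G_k(a_1,\dots,a_k)=E\prod_{j=1}^k\bar u(a_j),\qquad M_k(\mathcal J)=\int_{\mathcal J}G_k\{\phi(t_1),\dots,\phi(t_k)\}\,dt,$$
$$G_Y(a)=\operatorname{cov}\{Y,u(a)\},\qquad M_Y(J)=\int_JG_Y\{\phi(t)\}\,dt .$$
Fix a sufficiently large integer $D$, depending only on the class, and put
$$\Psi_l(a)=\int_0^{l/D}G_2\{\phi(s),a\}\,ds\quad(l=1,\dots,D),\qquad V(t)=\Psi\{\phi(t)\}.$$

Divide the sample into $\lfloor n/5\rfloor$ blocks of five subjects, labelled $0,\dots,4$ within each block. Write $X_{ij}(J)=X_{ij}1(T_{ij}\in J)$. Let $\widehat M_k(J_1\times\dots\times J_k)$ and $\widehat M_Y(J)$ be the block averages of
$$\prod_{j=1}^k\{X_{0j}(J_j)-X_{jj}(J_j)\}\qquad\text{and}\qquad (Y_0-Y_1)X_{01}(J).$$
Both are unbiased, by conditional independence.

Similarly, $V_l$ is the regression function of $\{X_{01}([0,l/D])-X_{11}([0,l/D])\}X_{02}$ on $T_{02}$. Let $\widehat V_l$ be its orthogonal series estimator, using piecewise polynomials of degree $\lfloor r\rfloor$ on $\lceil n^{1/(2r+1)}\rceil$ equal cells.

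With $\rho_n=n^{-r/(2r+1)}$, define
$$\mathcal L_n(\theta)=\sqrt n\Big\{\max_k\sup_{\mathcal J}|M_k-\widehat M_k|+\sup_J\|M_Y-\widehat M_Y\|\Big\}+\rho_n^{-1}\|V-\widehat V\|_2 .$$
The estimator $\widehat\theta$ is a member of the class whose criterion is within one of the infimum. The population summaries $(M_k,M_Y,V)$ lie in a separable normed space. Hence $\widehat\theta$ can be chosen measurably from a countable subset whose summaries are dense.

## 4. Asymptotic Properties

Constants $c,C,\omega_0$ may depend on the class and on $m$, $D$ and $\varepsilon$, but not on $n$ or on the particular model. For two models $\theta$ and $\tilde\theta$, put
$$\eta=\max_k\sup_{\mathcal J}|M_k-\tilde M_k|+\sup_J\|M_Y-\tilde M_Y\|,\qquad \rho=\|V-\tilde V\|_2 .$$
Define the weak norm $\|d\|_*=\sup|\int_JWd\,|$. The supremum is over intervals $J$ and functions with $|W|\le1$ and $|W(s)-W(t)|\le|s-t|^\alpha$.

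**Theorem 1.** (Stable identification) For each $\varepsilon\in(0,1)$ there are $\beta_0$ and $\tau_0>0$, depending only on $r$ and $\varepsilon$, with the following property. Let $\beta\ge\beta_0$, $\tau\le\tau_0$ and $\theta,\tilde\theta\in\Theta$. Suppose that $\eta+\eta^\alpha\rho^{1-\alpha}\le\omega$ for some $\omega\in(0,\omega_0]$. Then there are $A$ and $b$ with $|A|+|A^{-1}|+|b|\le C$ such that
$$\|\tilde\phi-A\phi-b\|_2\le C(\rho+\omega^{1-\varepsilon}),\qquad \|\tilde\phi-A\phi-b\|_*\le C\omega^{1-\varepsilon}.$$

The strong distance $\rho$ enters linearly. The loss $\varepsilon$ affects only $\omega$, which the data control at a faster rate. This is why the next theorem loses not even a logarithmic factor.

**Theorem 2.** (Minimax rate for the principal space) Fix $m\ge4$. There are $\beta_0$ and $\tau_0>0$, depending only on $r$, such that for $\beta\ge\beta_0$ and $\tau\le\tau_0$,
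$$\sup_{\Theta}E\|\mathbf P_{\widehat\phi}-\mathbf P_\phi\|_{\rm HS}^2\le Cn^{-2r/(2r+1)} .$$
If $B$ and then $B_1$ are sufficiently large, every estimator has maximal risk at least $cn^{-2r/(2r+1)}$ for large $n$.

**Theorem 3.** (Necessity of four observations) Let $m\le3$, and let $B$ and then $B_1$ be sufficiently large. Then $\Theta$ contains two models with the same distribution of the data and different projections $\mathbf P_\phi$.

**Theorem 4.** (Rates for FPCs and coefficient images) Fix $m\ge4$, compute $\widehat\theta$ over $\Theta_0$, and put $\omega_n=n^{-\alpha/2}\rho_n^{1-\alpha}$. For every $\varepsilon>0$ there are random signs $\iota_k$ such that, uniformly over $\Theta_0$,
$$E\sum_k\|\widehat\phi_k-\iota_k\phi_k\|_2^2\le Cn^{-2r/(2r+1)},$$
$$E\sum_k\big(|\widehat\lambda_k-\lambda_k|^2+\|\widehat\gamma_k-\iota_k\gamma_k\|^2\big)\le C\omega_n^{2-\varepsilon}.$$
The first rate is minimax when $B$, and then $B_1$ and $B_2(\cdot)$, are sufficiently large.

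Both minimax lower bounds already hold when the link is known to be the identity. Under our conditions, not knowing the link therefore costs only a constant factor. For $r>1$ we have $\omega_n=n^{-1/2}$. The regression on the scores is then estimated at a nearly parametric rate, although no subject's scores need be estimable.

## 5. Concluding Remarks

For rough FPCs and smooth nondegenerate links, dense sampling is unnecessary. Four observations per curve give the rate of linear FPCA at every fixed rank.

The results have definite limits. We treat one functional variable, a uniform design, and a known $K$ that does not grow with $n$. Polynomial and trigonometric FPCs violate (C2), and we do not settle whether a common link can be handled for them. The required link smoothness $\beta_0$ is finite but large. The estimator uses the constants of the class, and we give no efficient algorithm or limit distribution for it. Finally, Theorem 3 uses subject-specific links, so fewer than four observations might suffice in $\Theta_0$.

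## SUPPLEMENTARY MATERIAL

### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Take compactly supported orthonormal wavelets of class $C^{\lfloor r\rfloor+1}$ that are orthogonal to $\mathcal P$. Keep those $\psi_{jl}$ supported in $[0,1]$, and put $c_{jl}=2^{j(r+1/2)}\int\phi\psi_{jl}\in\mathbb R^K$. Orthogonality to $\mathcal P$ gives
$$|v^Tc_{jl}|\le C2^{jr}\operatorname{dist}_J(v^T\phi)\quad\text{if }\operatorname{supp}\psi_{jl}\subset J. \tag{A.1}$$
Conversely, a series $\sum2^{-j(r+1/2)}d_{jl}\psi_{jl}$ has $C^r$ norm at most $C\sup|d_{jl}|$ (Meyer, 1992). At each level, arrange consecutive coefficients in disjoint groups of $K$, and regard each group as a $K\times K$ matrix.

(a) Openness follows from $\operatorname{dist}_J(g)\le\|g\|_{C^r}|J|^r$. For density, raise to $\delta$ every singular value below $\delta$ in every group. This changes $\phi$ by $O(\delta)$ in $C^r$. Each interval $J$ contains the supports of a whole group at a level with $2^{-j}\ge c|J|$. Thus (A.1) gives (C2) with $\tau=0$.

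(b) Let $\upsilon$ be the above series with independent $d_{jl}$, uniform on the unit ball. The groups of $\phi+\upsilon$ are independent, with uniformly bounded supports and densities. Hence, for some $c_0>0$, each has least singular value at least $c_0$ with probability at least $1/2$.

For large $j$, a dyadic interval of length $2^{-j}$ contains at least $c2^{j\tau/r}$ groups at level $\lceil j(1+\tau/r)\rceil$. By the Borel–Cantelli lemma, almost surely every sufficiently short dyadic interval contains such a group with least singular value at least $c_0$. Now use (A.1) and the monotonicity of $\operatorname{dist}_J$ in $J$. ∎

*Proof of Proposition 2.* Take $\mathcal S_t=\{0\}$ if $f$ is affine, and all symmetric matrices otherwise. By continuity in $t$, it suffices to show that the quadratic form in (C3) is positive definite for each $t$. If it vanishes, then analyticity and the existence of a density give
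$$f'(z)^2x^TQx+f''(z)x^TNx+f'(z)v^Tx+c=0,\qquad z=x^T\phi(t),$$
for all $x\in\mathbb R^K$. Expanding at $x=0$ gives $c=0$ and $v=0$. If $f$ is affine, then $Q=0$ follows.

Otherwise, restricting to the line through any $x$ with $x^T\phi(t)\ne0$ gives $(x^TQx)f'^2+(x^TNx)f''\equiv0$. The functions $f'^2$ and $f''$ are linearly independent: $f''\not\equiv0$, and $f''=\lambda f'^2$ with $\lambda\ne0$ and $f'(0)\ne0$ would force a real pole of $f'$. Hence $Q=N=0$. ∎

### A.2 Smooth Functions along Rough Curves

Put $\kappa=\min(\alpha,\lfloor r\rfloor+1-r)$ and assume $\tau\le\kappa/2$. For $0<\sigma\le1$, let $\mathcal W(\sigma)$ be the set of $w:[0,1]\to\mathbb R^K$ with $\|w\|_{C^r}\le B$ and $\operatorname{dist}_J(v^Tw)\ge\sigma|v||J|^{r+\tau}$ for all $v$ and $J$. This set is compact under uniform convergence.

For $J=[t,t+\delta]$, let $\pi_J(s)$ be the Taylor polynomial in $\mathcal P$ of $s\mapsto\phi(t+s)$ at zero. Define
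$$w_J(x)=\delta^{-r}\{\phi(t+\delta x)-\pi_J(\delta x)\},\qquad \Phi_J(x,y)=\pi_J(\delta x)+\delta^ry .$$
Then $w_J\in\mathcal W(\delta^\tau/B)$ and $\Phi_J\{x,w_J(x)\}=\phi(t+\delta x)$.

**Lemma 1.** (a) Let $w\in\mathcal W(\sigma)$. If a function is analytic near a point of the graph of $w$ and vanishes on the graph there, then it vanishes near that point.

(b) For each $q$ there is $q'$, depending only on $q$ and $r$, with the following property. Let $k\le4$ and $w_1,\dots,w_k\in\mathcal W(\sigma)$. Every polynomial $P$ of degree at most $q$ satisfies
$$\|P\|\le C\sigma^{-kq'}\sup_{\mathcal J}\Big|\int_{\mathcal J}P\{x_1,w_1(x_1),\dots,x_k,w_k(x_k)\}\,dx\Big|,$$
where $\|P\|$ is the largest absolute coefficient.

*Proof.* Let $F(x,y)$ be smooth, with $|F\{x,w(x)\}|\le s$ on an interval $J$ of length $h$ containing $x_0$. Let $\pi$ be the Taylor polynomial of $w$ at $x_0$, and put $v=\nabla_yF\{x_0,w(x_0)\}$. On $J$ we have $|w-\pi|\le Ch^r$, so
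$$F\{x,w(x)\}=F\{x,\pi(x)\}+v^T\{w(x)-\pi(x)\}+O(h^{r+\alpha}).$$
The first term on the right is within $O(h^{\lfloor r\rfloor+1})$ of $\mathcal P$. Therefore
$$\sigma|v|h^{r+\tau}\le s+Ch^{r+\kappa}. \tag{A.2}$$

(a) Taking $s=0$ and letting $h\to0$ shows that $\nabla_yF$ vanishes on the graph. By induction, all $y$-derivatives vanish there, so $F\equiv0$. For a holomorphic function, apply this to the real and imaginary parts of its restriction to real arguments.

(b) First let $k=1$ and $\|P\|=1$. Let $s_j$ be the largest absolute value on the graph of a $y$-derivative of $P$ of order $j$, so that $s_j\le C$. Apply (A.2) to these derivatives with $h=\min(1,s_j^{1/(r+\kappa)})$. This gives
$$s_{j+1}\le C\sigma^{-1}s_j^{\vartheta},\qquad \vartheta=\frac{\kappa}{2(r+\kappa)}\le\frac12 .$$
Hence $s_j\le C\sigma^{-2}s_0^{\vartheta^q}$ for $j\le q$. Taylor's formula in $y$ about $w(x)$, and the equivalence of norms on polynomials, give $1\le C\max_js_j$. So $s_0\ge c\sigma^{2\vartheta^{-q}}$.

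The function $P\{x,w(x)\}$ has bounded $\alpha$-Hölder norm. It therefore keeps one sign, with modulus at least $s_0/2$, on an interval of length $cs_0^{1/\alpha}$. This proves the claim with $q'=2\vartheta^{-q}(1+1/\alpha)$.

For $k>1$, integrate out the last $k-1$ variables over fixed intervals and apply the case $k=1$ to the first pair. This bounds the box integrals of each coefficient polynomial in the remaining pairs. Induction completes the proof. ∎

**Lemma 2.** Let $\varepsilon\in(0,1)$ and $\beta_1=\lceil8(1+r)/(\alpha\varepsilon)\rceil$. There is $\tau_1(r,\varepsilon)>0$ such that the following holds under (C2) with $\tau\le\tau_1$. Let $I$ be an interval of length at least $c$, let $k\le4$, and let $\|g\|_{C^{\beta_1}(\mathcal A^k)}\le C$. Suppose that $0<\omega\le\omega_0$ and
$$\Big|\int_{\mathcal J}g\{\phi(t_1),\dots,\phi(t_k)\}\,dt\Big|\le\omega\quad\text{for all boxes }\mathcal J\subset I^k .$$
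Then $g$ and its partial derivatives up to order eight are $O(\omega^{1-\varepsilon})$ at every point whose $k$ arguments lie within $\omega^\varepsilon$ of $\phi(I)$.

*Proof.* Put $q=\beta_1-1$, $\tau_1=\min(\kappa/2,1/q')$ and $\delta=\omega^{1/(\alpha\beta_1)}$. Given $t_1,\dots,t_k\in I$, choose intervals $J_j\subset I$ of length $\delta$ containing $t_j$. For $x_j\in[0,1]$ and $|y_j|\le B+1$, define
$$F=g\{\Phi_{J_1}(x_1,y_1),\dots,\Phi_{J_k}(x_k,y_k)\}.$$
The arguments of $g$ lie in $\mathcal A$ when $\omega_0$ is small.

Each differentiation of $F$ produces a factor $\delta$ or $\delta^r$. Its derivatives of order $\beta_1$ are thus $O(\delta^{\alpha\beta_1})=O(\omega)$. So $F$ is within $O(\omega)$, in $C^{\beta_1}$, of a polynomial $P$ of degree $q$.

The box integrals of $P$ along the graphs of the $w_{J_j}$ are $O(\delta^{-4}\omega)$. Lemma 1(b) and $\tau q'\le1$ give $\|P\|\le C\delta^{-8}\omega$. Differentiating in $y$ and undoing the scaling bounds the required derivatives of $g$ by $C\delta^{-8-8r}\omega\le C\omega^{1-\varepsilon}$. This bound holds whenever the $j$th argument is within $\delta^r$ of $\phi(t_j)$, and $\delta^r\ge\omega^\varepsilon$. ∎

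### A.3 Proof of Theorem 1

We use Lemma 2 with $\varepsilon'=\alpha\varepsilon/4$, and set $\beta_0=\beta_1+2$ and $\tau_0=\tau_1$. We begin with three elementary facts.

First, interval integrals of $V-\tilde V$ are $O(\eta)$. Mollifying a test function $W$ at scale $h\le1$ and integrating by parts gives $\|V-\tilde V\|_*\le C(\eta h^{\alpha-1}+\rho h^\alpha)$. Optimizing over $h$ yields
$$\|V-\tilde V\|_*\le C\omega. \tag{A.3}$$

Second, let the curves $x,\tilde x$ have bounded $\alpha$-Hölder norms, and let $g$ have bounded $C^2$ norm on a convex set containing them. Then $g(x)-g(\tilde x)=W(x-\tilde x)$ with $W$ of bounded $\alpha$-Hölder norm. Hence, on any interval,
$$\|g(x)-g(\tilde x)\|_*\le C\|x-\tilde x\|_* . \tag{A.4}$$
Changing one argument at a time gives the same bound for box integrals of functions of several arguments.

Third, on any interval $I$ of length at least $c$,
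$$|v|+|v_0|\le C\sup_{J\subset I}\Big|\int_J(v^T\phi+v_0)\Big|. \tag{A.5}$$
Indeed, (C2) gives $\sup_I|v^T\phi+v_0|\ge c(|v|+|v_0|)$, and Hölder continuity converts this into (A.5).

*Step 1: the map $\Psi$ is an immersion along the curve.* Fix $a=\phi(t)$ and a unit vector $v$, and put $g(x)=\operatorname{cov}\{u(x),v^T\nabla u(a)\}$. By (C3),
$$v^T\nabla g(a)=\operatorname{var}(v^Tp)\ge B_1^{-1}.$$
Lemma 2 therefore forces $|\int_Jg(\phi)|\ge c$ for some interval $J$. Since $g$ is bounded, for $D$ large we have $\max_l|\int_0^{l/D}g(\phi)|\ge c/4$. Thus the Jacobian satisfies $|\partial\Psi(a)v|\ge c/4$. The same holds for $\tilde\theta$.

*Step 2: the two curves differ by a smooth change of coordinates.* Fix $t_0$. Compose $\tilde\Psi$ with a left inverse of its Jacobian at $\tilde\phi(t_0)$, apply the inverse function theorem, and extend the local inverse by a smooth cutoff. This gives a map $\Xi:\mathbb R^D\to\mathcal A$ with $\|\Xi\|_{C^\beta}\le C$ and
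$$\Xi\{\tilde\Psi(a)\}=a\quad\text{for }|a-\tilde\phi(t_0)|\le c .$$
Consequently $\tilde\phi=\Xi(\tilde V)$ on every interval $I\ni t_0$ of a sufficiently small fixed length.

Put $H=\Xi\circ\Psi$, so that $H(\phi)=\Xi(V)$. By (A.3) and (A.4), on $I$,
$$|\tilde\phi-H(\phi)|\le C|\tilde V-V|,\qquad \|\tilde\phi-H(\phi)\|_*\le C\omega. \tag{A.6}$$
It follows that the functions
$$\Delta_k(a_1,\dots,a_k)=\tilde G_k\{H(a_1),\dots,H(a_k)\}-G_k(a_1,\dots,a_k),\qquad k=2,3,4,$$
have box integrals $O(\omega)$ along $\phi$ on $I^k$. By Lemma 2, their derivatives up to order eight are $O(\zeta)$ on $\phi(I)^k$, where $\zeta=\omega^{1-\varepsilon'}$.

*Step 3: the second derivatives of $H$ are small.* Fix $a\in\phi(I)$ and put $u^*=\tilde u\circ H$. Define
$$Z=(p,S)=(\nabla u,\nabla^2u)(a),\qquad Z^*=(\nabla u^*,\nabla^2u^*)(a),\qquad z_0=EZ^*-EZ .$$
Differentiate $\Delta_k$ once or twice in each argument at $(a,\dots,a)$. By Step 2, the central moments of $Z$ and $Z^*$ up to order four differ by $O(\zeta)$. Their means are bounded. Hence, for every polynomial $P$ of degree at most four,
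$$|EP(Z+z_0)-EP(Z^*)|\le C\zeta\|P\|. \tag{A.7}$$

Let $A_0=\partial H(a)$. Then $\nabla u^*(a)=A_0^T\nabla\tilde u\{H(a)\}$. By (A.7) and (C3), its covariance is at least $(B_1^{-1}-C\zeta)$ times the identity. The covariance of $\nabla\tilde u$ is bounded, so $|A_0^{-1}|\le C$.

Define a linear map $\Gamma$ from $\mathbb R^K$ to symmetric matrices, and quadratic polynomials $\Pi_{ijk}$, by
$$\Gamma y=\sum_l(A_0^{-T}y)_l\nabla^2H_l(a),\qquad \Pi_{ijk}(y,\Sigma)=(\Sigma-\Gamma y)_{ij}y_k-(\Sigma-\Gamma y)_{ik}y_j .$$
Put $x=A_0^T\tilde\xi$. By the chain rule, $\nabla u^*$ is a multiple of $x$, and $\nabla^2u^*-\Gamma\nabla u^*$ is a multiple of $xx^T$. Hence $\Pi_{ijk}(Z^*)=0$ almost surely.

In the first model, $S_{ij}p_k-S_{ik}p_j=0$ almost surely. Expanding and deleting this term gives $\Pi_{ijk}(Z+z_0)=\Pi_0(Z)$ almost surely, where
$$\Pi_0(y,\Sigma)=y^TQy+\operatorname{tr}(N\Sigma)+v^Ty+c_0,\qquad y^TQy=(\Gamma y)_{ik}y_j-(\Gamma y)_{ij}y_k .$$
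We may replace $N$ by its projection on $\mathcal S_t$. Apply (A.7) to $P(z)=\Pi_{ijk}(z)\Pi_0(z-z_0)$, which vanishes at $Z^*$. Together with (C3), this gives
$$c\|\Pi_0\|^2\le E\Pi_0(Z)^2\le C\zeta\|\Pi_0\|.$$
So every quadratic form $(\Gamma y)_{ij}y_k-(\Gamma y)_{ik}y_j$ has coefficients $O(\zeta)$.

The linear map from $\Gamma$ to this collection of forms is injective. To see this, suppose that they all vanish. Since $K\ge2$, $y_j$ divides $(\Gamma y)_{ij}$, and $(\Gamma y)_{ij}=c_iy_j$ with $c_i$ independent of $j$. Symmetry gives $c_iy_j\equiv c_jy_i$, so every $c_i=0$.

Therefore $|\Gamma|\le C\zeta$. Since $\nabla^2H_l(a)=\Gamma\nabla H_l(a)$, we obtain $|\nabla^2H|\le C\zeta$ on $\phi(I)$.

*Step 4: integration and gluing.* Apply Lemma 2 to the entries of $\nabla^2H$. They are $O(\zeta^{1-\varepsilon'})$ within distance $\zeta^{\varepsilon'}$ of $\phi(I)$. Any two points of $\phi(I)$ are joined inside this neighborhood by a polygon of length $O(\zeta^{-\varepsilon'/\alpha})$, obtained by sampling $\phi$ at spacing $c\zeta^{\varepsilon'/\alpha}$. Integrating twice along the polygon gives
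$$\sup_I|H(\phi)-A_I\phi-b_I|\le C\zeta^{1-\varepsilon'-2\varepsilon'/\alpha}\le C\omega^{1-\varepsilon},$$
where $A_I=\partial H\{\phi(t_0)\}$ and $b_I=H\{\phi(t_0)\}-A_I\phi(t_0)$. With (A.6), this proves the theorem on $I$.

Cover $[0,1]$ by a bounded number of such intervals, with consecutive overlaps of length at least $c$. On each overlap, the weak bounds and (A.5) show that the two pairs $(A_I,b_I)$ differ by $O(\omega^{1-\varepsilon})$. The first pair therefore works on all of $[0,1]$. ∎

### A.4 Proofs of Theorems 2 and 3

*Upper bound in Theorem 2.* On expanding the products, each $\widehat M_k$ is a bounded sum of empirical averages of a fixed product of responses times the indicator of a box. These products have bounded second moments by (C1).

For a Vapnik–Chervonenkis subgraph class with envelope $F$, the expected squared supremum of the centered average of $n$ i.i.d. terms is at most $CEF^2/n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply this to $\widehat M_k$. In $\Theta_0$, apply it also to $\widehat M_Y$ at each image location and integrate over $\mathcal D$.

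Since $\|V\|_{C^r}\le C$, the squared bias and the integrated variance of $\widehat V$ are both $O(\rho_n^2)$. Hence $U=1+\mathcal L_n(\theta)$ satisfies $EU^2\le C$ at the true model.

By the triangle inequality, the pair $(\theta,\widehat\theta)$ has $\eta\le2Un^{-1/2}$ and $\rho\le2U\rho_n$. We may thus take
$$\omega=4U\omega_n,\qquad \omega_n=n^{-\alpha/2}\rho_n^{1-\alpha}=\rho_n^{1+\alpha/(2r)}. \tag{A.8}$$
Choose $\varepsilon=\alpha/(2r+\alpha)$, so that $\omega^{1-\varepsilon}\le4U\rho_n$. By (A.5), the Gram matrices of $(1,\phi)$ and $(1,\widehat\phi)$ have bounded inverses. Theorem 1 then gives
$$\|\mathbf P_{\widehat\phi}-\mathbf P_\phi\|_{\rm HS}\le C(\rho+\omega^{1-\varepsilon})\le CU\rho_n .$$
When $\omega>\omega_0$, the same inequality holds because the loss is bounded. Squaring and taking expectations proves the upper bound.

*Lower bounds in Theorems 2 and 4.* Take $f(z)=z$, $\mu=0$, $Y=0$ and standard normal errors. Let $\xi$ be uniform on a centered box with strictly decreasing side lengths. By Proposition 1, we can choose an orthonormal $\phi^0$ satisfying (C2) with $\tau=0$.

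Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $\int\psi=0$, and put $h^{-1}=\lceil n^{1/(2r+1)}\rceil$. For $\nu\in\{0,1\}^{1/h}$, form $\phi^\nu$ by adding
$$d_\nu(t)=c_0h^r\sum_{l=0}^{1/h-1}\nu_l\psi(t/h-l)$$
to the first component of $\phi^0$. For small $c_0$ these models lie in $\Theta$, by Proposition 2 and the openness argument in Proposition 1.

The Varshamov–Gilbert bound gives $e^{c/h}$ vectors $\nu$ with pairwise distances $\|d_\nu-d_{\nu'}\|_2\ge cc_0h^r$. Because $\int\psi=0$, the inner products of $d_\nu-d_{\nu'}$ with $1$ and with the components of $\phi^{\nu'}$ are $O(h^{r+\alpha})$. The projections are therefore $cc_0h^r$ apart for large $n$.

Even if the scores are revealed, the Kullback–Leibler divergences are at most $Cnmc_0^2h^{2r}\le Cc_0^2/h$. For small $c_0$, Fano's inequality (Tsybakov, 2009, Theorem 2.5) gives the lower bound.

A linear reparametrization by a matrix tending to the identity restores (C5) and places these models in $\Theta_0$. Between any two of them, the distance of the FPCs up to signs is at least a constant times the distance of the projections. This gives the lower bound in Theorem 4. ∎

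*Proof of Theorem 3.* Take $\phi$ satisfying (C2) with $\tau=0$. Let $h$ be a smooth diffeomorphism of $\mathbb R$ equal to $z+\delta z^2$ on the range of $\phi_1$, and put $H(a)=(h(a_1),a_2,\dots,a_K)^T$. For small $\delta>0$, the curve $\tilde\phi=H\circ\phi$ also satisfies (C2), by openness.

The first model has components $\phi$ and two equally likely types of subject:

- $u(a)=\xi^Ta$, with $\xi$ uniform on $[-\sqrt3,\sqrt3]^K$;
- $u(a)=\pm\sqrt K\,H_k(a)$, with the sign and the index $k$ independent and uniform.

The second type has the form $f(\xi^Ta)$ with $\xi$ a coordinate vector. The second model is defined in the same way from $\tilde\phi$ and $H^{-1}$.

Both models satisfy (C3), with $\mathcal S_t$ the matrices supported on the $(1,1)$ entry. Indeed, if the form in (C3) vanishes, the first type forces $Q$, $v$ and $c$ to vanish. The second type then forces $N=0$, because $h''$ and $(h^{-1})''$ do not vanish on the relevant ranges. Continuity gives uniformity in $t$.

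In both models, the law of the noise-free curve is invariant under a change of sign, so its odd moments vanish. In both, its covariance is
$$\tfrac12\{\phi(s)^T\phi(t)+\tilde\phi(s)^T\tilde\phi(t)\}.$$
Take $\mu=0$ and responses in $\{-C,C\}$ with the required conditional means. Given the locations, the law of at most three responses depends only on the first three moment functions. The data therefore have the same law in the two models.

Finally, Lemma 1(a) shows that $\phi_1^2\notin\operatorname{span}\{1,\phi_1,\dots,\phi_K\}$. Hence $\mathbf P_{\tilde\phi}\ne\mathbf P_\phi$. ∎

### A.5 Entire Functions along Rough Curves

We use two standard facts about plurisubharmonic (psh) functions on a connected open set.

- A sequence that is uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a psh function (Hörmander, 1990, Theorem 4.1.9).
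- If $v\not\equiv-\infty$ is psh and $c>0$, then the points $z$ at which the Lelong number $\lim_{s\to0}(\sup_{|z'-z|<s}v)/\log s$ is at least $c$ form a proper analytic subset (Siu, 1974).

**Lemma 3.** Assume (C2) with $\tau=0$.

(a) Every polynomial $P$ of degree $L$ on $\mathbb C^K$ satisfies $\sup_{|a|\le1}|P(a)|\le C^L\sup_t|P\{\phi(t)\}|$.

(b) Let $k\le2$, and let $g$ range over a locally uniformly bounded family of entire functions on $(\mathbb C^K)^k$. If $|g|\le\zeta\le1$ on $\phi([0,1])^k$, then for every $\varepsilon>0$ we have $|g|\le C\zeta^{1-\varepsilon}$ on the product of the complex unit balls.

*Proof.* (a) Put $R=B+2$, and let $\mathbb B_R$ be the open ball of radius $R$ in $\mathbb C^{1+K}$. For $w\in\mathcal W(1/B)$ and $x_0\in[0,1/2]$, let $\pi$ be the Taylor polynomial of $w(x_0+\cdot)$ at zero. Define
$$\chi_h(x,y)=(x_0+hx,\ \pi(hx)+h^ry).$$
Fix $h_0\le1/2$ so small that $\chi_h(\mathbb B_{2R})\subset\mathbb B_R$ for all $h\le h_0$, and put $h_j=2^{-j/\alpha}h_0$. Then
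$$\chi_{h_{j+1}}(\mathbb B_{2R})\subset\chi_{h_j}(\mathbb B_R). \tag{A.9}$$
Moreover, $\chi_h(\mathbb B_R)$ contains the ball of radius $ch^{\max(r,1)}$ about $(x_0,w(x_0))$.

Consider psh functions $v\le1$ on $\mathbb B_{2R}$ with $\sup_{\mathbb B_R}v=0$. Write $s_j(x_0)=\sup_{\chi_{h_j}(\mathbb B_R)}v$, so that $s_0\le0$. We claim that there is $j_0$, independent of $v$ and $w$, such that
$$s_j(x_0)-s_{j+1}(x_0)\le\tfrac12\quad\text{for some }x_0\text{ and some }j<j_0 .$$

Suppose not. Then there are $v_l$ and $w_l$ with $s_j(x_0)\le-j/2$ for all $x_0$ and all $j\le l$. Along a subsequence, $w_l\to w\in\mathcal W(1/B)$ uniformly and $v_l\to v\not\equiv-\infty$ in $L^1_{\rm loc}$. For every $j$ and $x_0$, we have $v\le-j/2$ on the ball of radius $ch_j^{\max(r,1)}/2$ about $(x_0,w(x_0))$. This holds first almost everywhere, and then everywhere by the submean inequality.

The Lelong numbers of $v$ are thus bounded below by a positive constant on the graph of $w$ over $[0,1/2]$. By Siu's theorem, this graph lies in a proper analytic set. That contradicts Lemma 1(a) and proves the claim.

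Take $x_0$ and $h=h_{j+1}$ from the claim. By (A.9),
$$\sup_{\chi_h(\mathbb B_{2R})}v-\sup_{\chi_h(\mathbb B_R)}v\le\tfrac12,\qquad \sup_{\chi_h(\mathbb B_R)}v\ge-C_1. \tag{A.10}$$
For the second inequality, note that $\chi_h(\mathbb B_R)$ contains a ball whose radius is bounded below, and that the functions $v$ are bounded in $L^1(\mathbb B_R)$ by compactness.

Now let $P$ be nonconstant. For an interval $J$, put
$$v_J=\log|P\circ\Phi_J|,\qquad a_J=\sup_{\mathbb B_R}v_J,\qquad N_J=\sup_{\mathbb B_{2R}}v_J-a_J>0 .$$
Apply (A.10) to $(v_J-a_J)/N_J$ and $w_J\in\mathcal W(1/B)$. Direct substitution shows that $\Phi_J\circ\chi_h=\Phi_{J'}$ for a subinterval $J'$ of length $h|J|$. Hence
$$N_{J'}\le N_J/2,\qquad a_{J'}\ge a_J-C_1N_J .$$
Iterate from $J=[0,1]$. The intervals shrink to a point $t^*$, and the sets $\Phi_J(\mathbb B_R)$ shrink to $\phi(t^*)$. Therefore
$$\log|P\{\phi(t^*)\}|\ge a_{[0,1]}-2C_1N_{[0,1]}.$$
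The polynomial $P\circ\Phi_{[0,1]}$ has degree at most $(r+1)L$, so $N_{[0,1]}\le(r+1)L\log2$. Also, $\Phi_{[0,1]}(\mathbb B_R)$ contains the unit ball. This proves (a).

(b) Let $P$ be the Taylor polynomial of $g$ of degree $L$. For any $A>1$, Cauchy's estimates give $|g-P|\le C_AA^{-L}$ when all arguments have norm at most $B+1$. Apply (a) in each argument. On the product of the unit balls, we obtain
$$|g|\le C_0^L(\zeta+2C_AA^{-L}),$$
where $C_0$ does not depend on $A$. Take $L=\lceil\log(1/\zeta)/\log A\rceil$, with $A$ so large that $\log C_0\le\varepsilon\log A$. ∎

### A.6 Proof of Theorem 4

The lower bound was proved in Section A.4. By (C4) and Cauchy's estimates, $E\|u\|_{C^\beta(\mathcal A)}^8$ is uniformly bounded for every $\beta$. Theorem 1 thus applies with every $\varepsilon$. The same $D$ serves throughout, since it is needed only for the conclusion of Step 1.

Let $\theta,\tilde\theta\in\Theta_0$ with $\omega\le\omega_0$, and take $A$ and $b$ from Theorem 1. For a unit vector $h\in L^2(\mathcal D)$, define
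$$\Delta(a_1,a_2)=\tilde G_2(Aa_1+b,Aa_2+b)-G_2(a_1,a_2),\qquad \Delta_Y(a)=\langle\tilde G_Y(Aa+b)-G_Y(a),h\rangle .$$
By (C4) and (C6), these functions form locally uniformly bounded families of entire functions. By (A.4) and the weak bound in Theorem 1, their box integrals along $\phi$ are $O(\omega^{1-\varepsilon})$.

Apply Lemma 2, then Lemma 3(b), then Cauchy's estimates. Since $\varepsilon$ is arbitrary, we may rename it and conclude that $\Delta$, $\Delta_Y$ and their first two derivatives at the origin are $O(\zeta)$, where $\zeta=\omega^{1-\varepsilon}$.

The link is nonrandom, so $\bar u(0)=0$. As $f'(0)=1$, we have $G_2(a_1,a_2)=a_1^T\Lambda a_2$ up to terms of order three, and likewise for $\tilde G_2$. First,
$$\operatorname{var}\tilde u(b)=\Delta(0,0)=O(\zeta),$$
so (C4) gives $|b|^2=O(\zeta)$. Next,
$$\nabla_{a_2}\Delta(0,0)=A^T\{\tilde\Lambda b+O(|b|^2)\}=O(\zeta),$$
which improves this to $|b|=O(\zeta)$. The mixed derivative of $\Delta$ and the gradient of $\Delta_Y$, uniformly in $h$, now give
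$$A^T\tilde\Lambda A=\Lambda+O(\zeta),\qquad A^T\operatorname{cov}(\tilde\xi,\tilde Y)=\operatorname{cov}(\xi,Y)+O(\zeta). \tag{A.11}$$

We also have $\|\tilde\phi-A\phi\|_*=O(\zeta)$. Applying (A.4) to $x\mapsto xx^T$ and using orthonormality gives $AA^T=I+O(\zeta)$. Thus $A$ is within $O(\zeta)$ of an orthogonal matrix $A_1$, and $\tilde\Lambda A_1-A_1\Lambda=O(\zeta)$.

Weyl's inequality gives $\tilde\lambda_k=\lambda_k+O(\zeta)$. The gaps in (C5) then force the off-diagonal entries of $A_1$ to be $O(\zeta)$. Hence $A=\operatorname{diag}(\iota_1,\dots,\iota_K)+O(\zeta)$ for some signs $\iota_k$. By Theorem 1 and (A.11),
$$\|\tilde\phi_k-\iota_k\phi_k\|_2\le C(\rho+\omega^{1-\varepsilon}),\qquad |\tilde\lambda_k-\lambda_k|+\|\tilde\gamma_k-\iota_k\gamma_k\|\le C\omega^{1-\varepsilon}.$$
These bounds also hold when $\omega>\omega_0$, because the parameters are bounded.

Take $\tilde\theta=\widehat\theta$ and $\omega$ as in (A.8), with $\varepsilon\le\alpha/(2r+\alpha)$ as small as required. Squaring and using $EU^2\le C$ completes the proof. ∎
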